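\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Q}{\mathcal Q}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\stagelead}[1]{\par\addvspace{1.5ex}\noindent\textit{#1}\quad\ignorespaces}

\title{A Short Proof of Near-Linear Agnostic\\Sample Compression for Squared Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the squared-loss compression theorem of Zhang, Yang, and Wang (arXiv:2609.29696). If $\F\subseteq[0,1]^{\X}$ is nonempty, $0<\alpha\le1$, and $d=\fat(\F,\alpha/20)$ is finite, we obtain a deterministic scheme with excess empirical loss at most $\alpha$ and total size $O(d\log^2(2/\alpha))$, counting both retained observations and bits. This is one logarithmic factor below the original bound. The proof replaces each real value by its comparisons with a grid of thresholds, predicts those comparisons by the Halving rule, and takes a majority over $O(\log(2/\alpha))$ rounds of reweighting. It uses no covering numbers and no uniform convergence. Its one combinatorial ingredient is the Sauer--Shelah lemma, whose proof is included.
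\end{abstract}

\section{Introduction}
A sample compression scheme describes a good predictor by a few training examples and a short bit string \citep{littlestone1986}. In agnostic regression the labels are arbitrary, and the predictor must come within $\alpha$ of the best empirical loss in a given class. In Section~5 of their preprint, \citet{attias2024} asked whether squared loss admits such a scheme of size linear in the fat-shattering dimension, up to factors polylogarithmic in $1/\alpha$.

\citet{zhang2026} answered this question with a scheme of size $O(d\log^3(2/\alpha))$. Their weak predictors are members of the class that fit a few quantized constraints. To justify this choice, they show that \emph{every} member fitting the constraints is weakly accurate. That step imports a uniform tail bound and a covering estimate from \citet{hanneke2019}, and the covering estimate rests on the entropy theorem of \citet{mendelson2003}.

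We prove their theorem without these three inputs. Since the reconstruction may leave the class, it is enough to analyze one weak predictor of our own choosing. We choose one whose analysis only requires counting binary vectors.

\subsection{Main Results}
\stagelead{The compression bound.}
For a sample $S=((x_i,y_i))_{i=1}^m$, put
\[
L_2(f,S)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2,\qquad \opt(S)=\inf_{f\in\F}L_2(f,S).
\]
The model and the dimension, recalled in Section~\ref{sec:setting}, are those of \citet{zhang2026}.

\begin{theorem}[Agnostic squared-loss compression]\label{thm:main}
Let $\varnothing\ne\F\subseteq[0,1]^{\X}$, $0<\alpha\le1$, and $d=\fat(\F,\alpha/20)<\infty$. There is a deterministic compression scheme $(\kappa,\rho)$ such that, for all $m\ge1$ and $S\in(\X\times[0,1])^m$, the code $(S',B)=\kappa(S)$ and the function $\hat f=\rho(S',B)$ satisfy
\[
L_2(\hat f,S)\le\opt(S)+\alpha,\qquad |S'|+|B|\le Cd\ln^2(2/\alpha).
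\]
The constant $C$ is universal. In particular, the code is empty when $d=0$.
\end{theorem}

Because $\ln(2/\alpha)\ge\ln2$, this implies Theorem~1 of \citet{zhang2026} in full, for any scale constant $0<c'\le1/20$. The scheme keeps $O(d\ln(2/\alpha))$ observations and $O(d\ln^2(2/\alpha))$ bits, so each budget improves by one logarithm.

\stagelead{Other power losses.}
The same proof handles the average $p$-th power loss with total size $O(\fat(\F,\alpha/(20p))\ln^2(2p/\alpha))$; see Corollary~\ref{cor:lp}.

\subsection{Proof Overview}
Fix a near-optimal $f^*\in\F$ and cut $[0,1]$ into $J=O(1/\alpha)$ equal cells. For each input and each cell, we ask whether a function passes above or below the cell. A function that passes through the cell gives no answer. Counting the answers ``above'' recovers a value to within $1/J$. It therefore suffices to predict the answers of $f^*$ with one error per sample position on average (Section~\ref{sec:target}).

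On a finite set of such queries, consider only the functions that answer all of them. Their answer vectors form a binary family of VC dimension at most $d$. On $135d+1$ queries there are at most $2^{9d}$ vectors, so the Halving rule makes at most $9d$ mistakes. By symmetry, $135d$ stored answers then give error at most $1/15$ under any prescribed distribution (Section~\ref{sec:weak}). This count replaces the entropy theorem and the uniform tail bound.

Multiplying the weights of the errors by $16$ in each of $\log_2J$ rounds yields a majority vote of the required accuracy (Section~\ref{sec:boost}). The code lists the stored answers of all rounds (Section~\ref{sec:code}). Appendix~\ref{app:proofs} contains the complete proofs.

\section{Related Work}
\stagelead{Compression by boosting.}
The use of boosting for compression goes back to \citet{freund1995}, and our update is AdaBoost with a fixed step \citep{freund1997}. \citet{moran2016} removed the dependence on the sample length for binary classes, and \citet{cai2026} obtained size nearly quadratic in the VC dimension. The regression schemes of \citet{hanneke2019} and \citet{attias2024} depend on the dual fat-shattering dimension.

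We take the outer plan of the proof from \citet{zhang2026}. They approximate a near-optimal target, stop boosting after $O(\log(2/\alpha))$ rounds because only average loss matters, and record the rounds in the auxiliary bits. Our different weak predictor removes their external inputs. It also removes the need for a shared well-order of $\F$, for the analysis of real-valued medians, and for a separate construction at $d=0$.

\stagelead{Thresholds and partial concepts.}
The reduction from real-valued prediction to threshold queries with a gap is due to \citet{bartlett1998}. The resulting objects are the partial concept classes of \citet{alon2021}. Those authors compress such classes by boosting the one-inclusion predictor of \citet{haussler1994}, with a size that grows with the sample length. Closest to our middle two stages, \citet[Theorem~4.6]{alon2026} build approximate compression for partial classes from the same predictor. Their paper also passes from partial to real-valued classes, in order to bound covering numbers. We use the Halving rule in place of the one-inclusion predictor, which avoids the density bound and the orientation of the one-inclusion graph. \citet{attias2025} also reduce regression compression to binary compression, with bounds in the pseudo-dimension.

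\stagelead{Halving as a weak learner.}
The Halving rule is classical \citep[see][]{littlestone1988}. Its combination with the Sauer--Shelah lemma is standard when the unlabeled points are known in advance \citep[see][]{kakade2005}. \citet{helmbold1995} turn predictors that look ahead in this way into weak learners, and our symmetry step is the leave-one-out argument of \citet{haussler1994}. Thus the individual tools are known. Our contribution is to assemble them into a direct proof of Theorem~\ref{thm:main}.

\section{Setting and Parameters}\label{sec:setting}
Write $[k]=\{1,\ldots,k\}$. A sample may repeat an input, with equal or different labels.

\begin{definition}[Compression scheme]
A scheme is a pair of maps, both allowed to depend on $\F$ and $\alpha$. The compressor $\kappa$ assigns to each sample $S$ a code $(S',B)$, made of a subsequence $S'$ of $S$ and a finite bit string $B$. The decoder $\rho$ assigns to each code a function $\X\to[0,1]$. The code has total size $|S'|+|B|$. Neither map is required to be computable.
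\end{definition}

\begin{definition}[Fat-shattering dimension]
For $\gamma>0$, let $\fat(\F,\gamma)$ be the supremum of all $k\ge0$ for which there are distinct $x_1,\ldots,x_k\in\X$ and reals $r_1,\ldots,r_k$ with the following property. For each $\sigma\in\{-1,+1\}^k$, some $f\in\F$ has $\sigma_i(f(x_i)-r_i)\ge\gamma$ for all $i\in[k]$.
\end{definition}

\stagelead{Fixed data.}
With $\F,\alpha,d$ as in Theorem~\ref{thm:main}, set
\begin{equation}\label{eq:parameters}
T=\lceil\log_2(5/\alpha)\rceil,\qquad J=2^T,\qquad n=135d.
\end{equation}
These are the numbers of rounds, of cells, and of stored answers allowed per round. Note that $5/\alpha\le J<10/\alpha$. Let $\Q=\X\times[J]$ be the set of \emph{queries}, and fix any total order $\preceq$ on $\Q$. None of these choices depends on the sample.

\section{The Construction in Four Stages}\label{sec:construction}
Fix a sample $S$ of length $m\ge1$. The first stage turns the loss requirement into a bound on a number of binary errors. The second and third stages meet that bound, and the fourth writes down the code. All four apply to every $d\ge0$.

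\subsection{Replace the Target by Threshold Answers}\label{sec:target}
The \emph{answer} of $f\in\F$ to a query $q=(x,j)$ is
\[
f[q]=\begin{cases}1&\text{if }f(x)\ge j/J,\\ 0&\text{if }f(x)\le (j-1)/J.\end{cases}
\]
In the remaining case $f$ does not answer $q$. For given $f$ and $x$, this happens for at most one $j$.

Choose $f^*\in\F$ with $L_2(f^*,S)\le\opt(S)+1/J$. For $\omega=(i,j)\in[m]\times[J]$, write $q_\omega=(x_i,j)$. Let $\Omega$ be the set of those $\omega$ for which $f^*$ answers $q_\omega$; it is nonempty since $J\ge2$. For a predictor $h:\Q\to\{0,1\}$, define
\[
\Err(h)=\{\omega\in\Omega:h(q_\omega)\ne f^*[q_\omega]\},\qquad
g_h(x)=\frac1J\sum_{j=1}^Jh(x,j)\in[0,1].
\]

\begin{proposition}[From answers to loss]\label{prop:loss}
If $|\Err(h)|\le m$, then
\begin{equation}\label{eq:l1}
\frac1m\sum_{i=1}^m|g_h(x_i)-f^*(x_i)|\le\frac2J,
\end{equation}
and consequently $L_2(g_h,S)\le\opt(S)+\alpha$.
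\end{proposition}
At each position, rounding costs at most $1/J$, and each wrong answer costs at most $1/J$ more. Appendix~\ref{app:loss} gives the calculation.

\subsection{Build One Weak Predictor by Halving}\label{sec:weak}
The \emph{patterns} on a finite set $U\subseteq\Q$ are the elements of
\[
\Pi(U)=\bigl\{(f[q])_{q\in U}:f\in\F\text{ answers every query in }U\bigr\}\subseteq\{0,1\}^U.
\]
A \emph{table} is a finite set $A\subseteq\Q\times\{0,1\}$. It defines a predictor $h_A$ as follows. Given $q\in\Q$, let $U$ consist of $q$ and the queries appearing in $A$. The \emph{voters} are the patterns $\pi\in\Pi(U)$ such that
\[
\pi(q')=b\qquad\text{for all }(q',b)\in A\text{ with }q'\preceq q.
\]
Set $h_A(q)=1$ if more than half of the voters have $\pi(q)=1$. Otherwise, including when there are no voters, set $h_A(q)=0$. This rule refers only to $A$ and the fixed data.

For $I\subseteq\Omega$, let $A(I)=\{(q_\omega,f^*[q_\omega]):\omega\in I\}$ be the table of the target's answers on $I$.

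\begin{proposition}[A weak predictor from a small table]\label{prop:weak}
For every probability distribution $P$ on $\Omega$, there is $I\subseteq\Omega$ with $|I|\le n$ and $P(\Err(h_{A(I)}))\le1/15$.
\end{proposition}
Take $n+1$ queries and predict each one from the target's answers to the others. The set $U$ is the same in all these predictions. They therefore form one run of the Halving rule along $\preceq$, which makes at most $\log_2|\Pi(U)|$ mistakes. Appendices~\ref{app:patterns} and~\ref{app:weak} count the patterns and complete the proof.

\subsection{Reweight the Errors and Take a Majority}\label{sec:boost}
Give every element of $\Omega$ weight $1$. In round $t=1,\ldots,T$, apply Proposition~\ref{prop:weak} to the normalized weights to obtain $I_t$. Put $h_t=h_{A(I_t)}$, and multiply the weight of each element of $\Err(h_t)$ by $16$. Finally, let $H(q)=1$ if $h_t(q)=1$ in more than $T/2$ rounds, and $H(q)=0$ otherwise.

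\begin{proposition}[Accuracy of the majority]\label{prop:boost}
The majority satisfies $|\Err(H)|\le m$.
\end{proposition}
The total weight at most doubles in a round, whereas an error of $H$ ends with weight at least $4^T$. Appendix~\ref{app:boost} compares the two.

\subsection{Store the Tables and Count the Description}\label{sec:code}
Retain position $i$ if $(i,j)\in I_t$ for some $j$ and $t$. Let $S'$ be the subsequence of $S$ at the retained positions. The string $B$ has one block for each retained position, in the same order. The block of $i$ has one record of $2T+2$ bits for each pair $(t,j)$ with $(i,j)\in I_t$:
\[
\underbrace{t-1}_{T\text{ bits}}\qquad
\underbrace{j-1}_{T\text{ bits}}\qquad
\underbrace{f^*[(x_i,j)]}_{1\text{ bit}}\qquad
\underbrace{\text{flag}}_{1\text{ bit}}.
\]
The flag equals $1$ exactly on the last record of a block.

\begin{proposition}[Reconstruction and size]\label{prop:code}
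There is a decoder $\rho$, independent of $S$, that maps this code to $g_H$. Moreover,
\begin{equation}\label{eq:budget}
|S'|\le nT,\qquad |B|\le nT(2T+2).
\end{equation}
\end{proposition}
A table is an unordered set, so no bits are spent on the order of its entries. This is why the size has no $\log d$ factor. Appendix~\ref{app:code} specifies the decoder, and Appendix~\ref{app:main} deduces Theorem~\ref{thm:main} from the four stages.

\section{Extension to Other Power Losses}
For $1\le p<\infty$, put $L_p(f,S)=m^{-1}\sum_i|f(x_i)-y_i|^p$.

\begin{corollary}\label{cor:lp}
Let $\varnothing\ne\F\subseteq[0,1]^{\X}$, $0<\alpha\le1$, and $d_p=\fat(\F,\alpha/(20p))<\infty$. Some deterministic scheme of total size at most $Cd_p\ln^2(2p/\alpha)$ achieves $L_p(\hat f,S)\le\inf_{f\in\F}L_p(f,S)+\alpha$ on every sample.
\end{corollary}
This removes the factor $\ln(2/\alpha)$ from the bound in \citet[Section~6]{zhang2026}. The argument carries over because \eqref{eq:l1} holds for any target in $\F$; see Appendix~\ref{app:lp}.

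\section{Conclusion}
Near-linear agnostic compression for squared loss follows from counting binary patterns, halving, and reweighting. The fat-shattering dimension enters once, as a bound on the VC dimension of the patterns. The optimal dependence on accuracy is not determined here. For $d=1$, it lies between the $\Omega(\log(1/\alpha))$ lower bound of \citet[Section~5]{zhang2026} and the squared logarithm of Theorem~\ref{thm:main}.

\appendix
\section{Proofs for the Four Stages}\label{app:proofs}
The proofs follow the order of the construction. The two counting lemmas are needed only for Proposition~\ref{prop:weak}.

\subsection{Proof of Proposition~\ref{prop:loss}}\label{app:loss}
\begin{proof}
Fix $i\in[m]$, put $u=Jf^*(x_i)$, and let $e_i$ be the number of $j$ with $(i,j)\in\Err(h)$. The target answers $(x_i,j)$ with $1$ when $j\le\lfloor u\rfloor$ and with $0$ when $j>\lceil u\rceil$. Hence
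\[
\lfloor u\rfloor-e_i\le\sum_{j=1}^Jh(x_i,j)\le\lceil u\rceil+e_i,
\]
so $|g_h(x_i)-f^*(x_i)|\le(1+e_i)/J$. Averaging and using $\sum_ie_i\le m$ gives \eqref{eq:l1}. For $y\in[0,1]$, the map $v\mapsto(v-y)^2$ is $2$-Lipschitz on $[0,1]$. Therefore
\[
L_2(g_h,S)\le L_2(f^*,S)+4/J\le\opt(S)+5/J\le\opt(S)+\alpha.\qedhere
\]
\end{proof}

\subsection{Counting Patterns}\label{app:patterns}
Let $U$ be finite. A family $W\subseteq\{0,1\}^U$ \emph{shatters} $V\subseteq U$ if every vector in $\{0,1\}^V$ is the restriction of a member of $W$. We recall the lemma of \citet{sauer1972} and \citet{shelah1972} in the form given by \citet{pajor1985}, with its usual proof.

\begin{lemma}[Sauer--Shelah]\label{lem:sauer}
Every $W\subseteq\{0,1\}^U$ shatters at least $|W|$ subsets of $U$.
\end{lemma}
\begin{proof}
Use induction on $|W|$. The case $|W|\le1$ holds because a nonempty family shatters $\varnothing$. Otherwise, split $W$ into two nonempty parts by the value at some coordinate $q$. A set shattered by either part omits $q$ and is shattered by $W$. If $V$ is shattered by both parts, then $W$ also shatters $V\cup\{q\}$. So the number of sets shattered by $W$ is at least the sum of the numbers for the two parts.
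\end{proof}

\begin{lemma}[Few patterns]\label{lem:patterns}
If $U\subseteq\Q$ and $|U|\le n+1$, then $|\Pi(U)|\le2^{9d}$.
\end{lemma}
\begin{proof}
Suppose $\Pi(U)$ shatters $V$. When $j<j'$, no function answers $0$ to $(x,j)$ and $1$ to $(x,j')$. Thus the queries $(x,j)\in V$ have distinct inputs. These inputs are fat-shattered by $\F$, with thresholds $(j-\frac12)/J$, at scale $1/(2J)>\alpha/20$. Hence $|V|\le d$, and Lemma~\ref{lem:sauer} gives
\[
|\Pi(U)|\le\sum_{k=0}^d\binom{n+1}{k}.
\]
For $d=0$ the sum is $1$. For $d\ge1$ it is at most $(e(n+1)/d)^d\le(136e)^d\le2^{9d}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:weak}}\label{app:weak}
\begin{proof}
First take any $\omega_0,\ldots,\omega_n\in\Omega$. Put $q_k=q_{\omega_k}$ and $U=\{q_0,\ldots,q_n\}$, and let $\pi^*\in\Pi(U)$ be the pattern of $f^*$. Let $A_k=A(\{\omega_\ell:\ell\ne k\})$, and call $k$ \emph{bad} if $h_{A_k}(q_k)\ne\pi^*(q_k)$. We claim that at most $9d$ indices are bad.

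For every $k$, the voters defining $h_{A_k}(q_k)$ belong to the same family $\Pi(U)$ and include $\pi^*$. If $q_k=q_\ell$ for some $\ell\ne k$, then all voters agree with $\pi^*$ at $q_k$, and $k$ is not bad. So for bad $k$, the query $q_k$ occurs only once. Its voters are exactly the patterns that agree with $\pi^*$ on all earlier queries of $U$, and at least half of them disagree with $\pi^*$ at $q_k$.

Now scan $U$ in increasing order, and at each query delete the patterns that disagree with $\pi^*$ there. Each bad index accounts for a separate step that deletes at least half of the remaining patterns. Since $\pi^*$ is never deleted, there are at most $\log_2|\Pi(U)|$ bad indices. Lemma~\ref{lem:patterns} proves the claim.

Finally, draw $\omega_0,\ldots,\omega_n$ independently from $P$. By symmetry, all $n+1$ indices are equally likely to be bad. As $\omega_0$ is independent of $A_0$,
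\[
\mathbb E\bigl[P(\Err(h_{A_0}))\bigr]=\Pr(0\text{ is bad})\le\frac{9d}{135d+1}\le\frac1{15}.
\]
Some outcome of $I=\{\omega_1,\ldots,\omega_n\}$ therefore has the required property.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:boost}}\label{app:boost}
\begin{proof}
The total weight starts at $|\Omega|\le mJ=m2^T$. Each round multiplies it by at most $1+15\cdot\frac1{15}=2$, so it ends at no more than $m4^T$. An element of $\Err(H)$ lies in $\Err(h_t)$ for at least $T/2$ rounds, so its final weight is at least $16^{T/2}=4^T$. There are thus at most $m$ such elements.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:code}}\label{app:code}
\begin{proof}
The decoder cuts $B$ into records of length $2T+2$ and groups them into blocks using the flags. If $B$ does not split into exactly $|S'|$ blocks with all round numbers in $[T]$, it returns the zero function. Otherwise it matches the blocks with the observations in order and starts from $T$ empty tables. For a record with round $t$, cell $j$, and answer $b$, attached to the observation $(x,y)$, it adds $((x,j),b)$ to table $t$. It then forms the predictors of the tables and their majority $H$, and returns $g_H$.

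On the code of Section~\ref{sec:code}, table $t$ is $A(I_t)$, so the output is the function constructed there. That code has $\sum_t|I_t|\le nT$ records, and each retained observation has at least one. This proves \eqref{eq:budget}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Use the decoder of Proposition~\ref{prop:code}. By Propositions~\ref{prop:loss}, \ref{prop:boost}, and~\ref{prop:code}, every sample $S$ has a code that obeys \eqref{eq:budget} and decodes to a function of loss at most $\opt(S)+\alpha$. Among the finitely many choices of retained positions and bit string with these properties, let $\kappa(S)$ use the lexicographically first. Both maps are deterministic. Since $3\le T<\log_2(10/\alpha)\le5\ln(2/\alpha)$,
\[
|S'|+|B|\le135\,d\,T(2T+3)\le405\,d\,T^2\le10125\,d\ln^2(2/\alpha).\qedhere
\]
\end{proof}

\section{Proof of Corollary~\ref{cor:lp}}\label{app:lp}
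\begin{proof}
Use $\alpha/p$ and $d_p$ in place of $\alpha$ and $d$ in \eqref{eq:parameters}, and choose $f^*$ within $1/J$ of the infimum of $L_p$. The proofs of \eqref{eq:l1} and of Propositions~\ref{prop:weak}--\ref{prop:code} use nothing about the target except that $f^*\in\F$. The map $v\mapsto|v-y|^p$ is $p$-Lipschitz on $[0,1]$, so the excess loss of $g_H$ is at most $(1+2p)/J\le5p/J\le\alpha$. Define $\kappa$ and bound the size as in Appendix~\ref{app:main}.
\end{proof}

\end{document}
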